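# OPTIMAL CONTROL LAWS UNDER ROXIN'S CONDITION: A PROOF BY SAMPLING THE CONTROL

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** Consider the controlled equation

$$dX(t)=\beta(t,X,U(t))\,dB(t)+\alpha(t,X,U(t))\,dt,\qquad X(0)=x\in R^n. \tag{1.1}$$

Here $B$ is an $n$-dimensional Brownian motion, the control $U$ takes values in a non-empty compact set $\Gamma\subset R^m$, and the coefficients may depend on the whole past of $X$. We wish to minimize $E\Phi(X)$, where $\Phi\ge0$ is lower semi-continuous and the probability space is chosen together with the control.

After the work of Fleming and Nisio [7] and Beneš [1], Nisio [15] proved that the minimum is attained for Lipschitz coefficients under a convexity condition of Roxin's type. She treats two cases separately: $\beta$ free of the control (her Theorem 2), and $\beta$ controlled and uniformly positive definite (Theorem 5). For uniformly positive definite $\beta$, two further arguments replace open loop controls by feedbacks (Theorems 4 and 6).

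The standard route to such results is now the compactification method of El Karoui, Nguyen and Jeanblanc-Picqué [6] and Haussmann and Lepeltier [10], which followed Kushner [13]. One embeds the controls in a space of measure-valued paths, gives this space a topology and a filtration, passes to the limit, and disintegrates the limit into an adapted kernel. Coefficients that are only measurable in time are handled by stable convergence [11]. A feedback is obtained afterwards, by projecting on the filtration of $X$; see [3, § 2.2]. For jointly continuous path-dependent coefficients, Criens and Niemann [5, Theorem 4.4] obtain compactness by analysing limits of semimartingale characteristics.

In this note we take no limit of the control processes. We evaluate each control at a single independent exponential time $\tau$. The value $U(\tau)$ lies in the compact set $\Gamma$, so it converges in law along a subsequence. One conditioning, on $\tau$ and the path stopped at $\tau$, then gives the limit control directly as a feedback. Thus the space of relaxed controls, its adapted disintegration, the theory of stable convergence and the separate projection step are not needed. Nor are the Skorohod representation, the weak $L^2$ limits and the quadratic variation sums of [15].

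We assume that the coefficients are Borel and non-anticipative, are continuous in the path and the control, and grow at most linearly, and that the set of values of $(\alpha,\beta\beta^*)$ over $\Gamma$ is convex. The matrix $\beta$ may be both controlled and degenerate. In § 2 we prove two classical facts about (1.1). The theorem is proved in § 3, and the four theorems of [15] named above are read off from it in § 4.

The contribution is the proof; statements of this generality are within reach of the compactification method. The ingredients also have a history. The law of $(X(\tau),U(\tau))$ is the discounted occupation measure of Bhatt and Borkar [2] and Kurtz and Stockbridge [12]. Conditioning the coefficients is the device of [15, § 5] and of the mimicking theorems [9], [4]. The closest idea is that of Guo and Loeper [8], who use occupation measures on stopped paths in a duality argument. Here we keep the whole path next to the sampled control, so that no process has to be reconstructed from an occupation measure.

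We fix some notation. $C_n$ is the space of continuous maps $[0,\infty)\to R^n$, with locally uniform convergence. For $f\in C_n$ put $f^t=f(\cdot\wedge t)$ and $\|f\|_t=\sup_{s\le t}|f(s)|$. A function of $(t,f)$, and possibly of $u$, is *non-anticipative* if it is unchanged when $f$ is replaced by $f^t$. The sign $\Rightarrow$ means convergence in law.

An *admissible system* is a filtered probability space carrying a Brownian motion $B$ of the filtration and a measurable adapted $\Gamma$-valued process $U$. A continuous adapted solution $X$ of (1.1) is a *response*. A *feedback* is a non-anticipative Borel map $v:[0,\infty)\times C_n\to\Gamma$, and its equation is

$$dX(t)=\beta(t,X,v(t,X))\,dB(t)+\alpha(t,X,v(t,X))\,dt,\qquad X(0)=x. \tag{1.2}$$

Let $\mathscr P$ be the set of laws on $C_n$ of all responses. Let $\mathscr Q$ be the set of laws of all weak solutions of (1.2), for all feedbacks $v$. Plainly $\mathscr Q\subset\mathscr P$. Sets of laws carry the topology of weak convergence.

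**§ 2. Moments and martingale property of solutions.** Throughout, $\alpha$ is $R^n$-valued, $\beta$ is $n\times n$ matrix valued, and the following conditions hold.

(H 1) $\alpha$ and $\beta$ are Borel on $[0,\infty)\times C_n\times\Gamma$ and non-anticipative.

(H 2) For each $t$, they are continuous in $(f,u)$.

(H 3) For each $T$ there is a constant $K_T$ with $|\alpha(t,f,u)|^2+|\beta(t,f,u)|^2\le K_T(1+\|f\|_t^2)$ for $t\le T$ and all $f,u$.

Put

$$c=(\alpha,\beta\beta^*),\qquad D\varphi=(\nabla\varphi,\tfrac12\nabla^2\varphi).$$

Both take values in $R^N$, $N=n+n^2$, and $D\varphi\cdot c$ is the drift term in Itô's formula for $\varphi(X)$.

**PROPOSITION 1.** *For each $T$, $E\|X\|_T^4$ is bounded uniformly over all responses $X$. The set $\mathscr P$ is tight.*

*Proof.* Let $K$ denote constants depending only on $n,x,T,K_T$. Put $\sigma=\inf\{t:|X(t)|\ge R\}$ and $h(t)=E\|X\|^4_{t\wedge\sigma}$, which is a bounded function. By (H 3) and the inequalities of Hölder and Burkholder–Davis–Gundy,

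$$h(t)\le K+K\int_0^th(r)\,dr,\qquad t\le T.$$

Apply Gronwall's lemma and let $R\to\infty$. This gives $E\|X\|_T^4\le K$. The same inequalities now yield

$$E|X(t)-X(s)|^4\le K(t-s)\int_s^tE(1+\|X\|_r^4)\,dr\le K(t-s)^2,\qquad s\le t\le T.$$

Since $X(0)=x$, Kolmogorov's criterion gives tightness. ∎

The next fact is the usual passage from a martingale problem to an equation; compare [17, § 4.5].

**PROPOSITION 2.** *Let $X$ be a continuous process with $X(0)=x$, and let $v$ be a feedback. Suppose that*

$$\varphi(X(t))-\int_0^tD\varphi(X(r))\cdot c(r,X,v(r,X))\,dr \tag{2.1}$$

*is a martingale in the filtration of $X$ for every polynomial $\varphi$ of degree at most $2$. Then $X$ solves (1.2) on an extension of its probability space. If $\beta$ is everywhere invertible, no extension is needed.*

*Proof.* We omit the argument $(r,X,v(r,X))$ and give filtrations their usual augmentation. Linear $\varphi$ show that $M=X-x-\int\alpha\,dr$ is a martingale. Comparing (2.1) for $\varphi(y)=y_iy_j$ with Itô's formula, we see that $\langle M_i,M_j\rangle-\int(\beta\beta^*)_{ij}\,dr$ is a continuous local martingale of finite variation. Hence it vanishes.

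Adjoin an independent Brownian motion $W$. Let $\beta^+$ be the Moore–Penrose inverse of $\beta$. It is a Borel function of $\beta$, the matrix $\Pi=\beta^+\beta$ is an orthogonal projection, and $\beta\beta^+\beta=\beta$. Put

$$B=\int\beta^+dM+\int(I-\Pi)\,dW .$$

The first term exists as a vector stochastic integral, because $\beta^+\beta\beta^*(\beta^+)^*=\Pi$ is bounded. The bracket of $B$ is $\int(\Pi+I-\Pi)\,dr=tI$, so $B$ is a Brownian motion by Lévy's theorem. Since $\beta(I-\Pi)=0$,

$$M-\int\beta\,dB=\int(I-\beta\beta^+)\,dM .$$

The right side has zero bracket, since $(I-\beta\beta^+)\beta=0$. Hence (1.2) holds. For invertible $\beta$ we have $\Pi=I$, and $W$ is not used. ∎

**§ 3. Existence of optimal feedback controls.** We add the convexity condition.

(H 4) $c(t,f,\Gamma)$ is convex for every $(t,f)$.

**THEOREM.** *Assume* (H 1)–(H 4).

(i) *$\mathscr P=\mathscr Q$, and this set is compact.*

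(ii) *Let $\Phi:C_n\to[0,\infty]$ be lower semi-continuous, and suppose that at least one response exists. Then there are a feedback $v$ and a weak solution $X_0$ of (1.2) such that $E\Phi(X_0)\le E\Phi(X)$ for every response $X$.*

(iii) *If $\beta$ is everywhere invertible, every response solves (1.2) on its own probability space, for some feedback and some Brownian motion of its own augmented filtration.*

We use two lemmas. The first is Filippov's lemma, proved by the Cantor set device of McShane and Warfield [14]. We write $y$ for a point $(t,f)$ of $S=[0,\infty)\times C_n$.

**LEMMA 1.** *Let $b:S\to R^N$ be Borel, with $b(y)\in c(y,\Gamma)$ for all $y$. Then $b(y)=c(y,w(y))$ for a Borel map $w:S\to\Gamma$.*

*Proof.* Take a continuous map $\gamma$ of the Cantor set $\Delta\subset[0,1]$ onto $\Gamma$. Let $\rho(y)$ be the least $r\in\Delta$ with $c(y,\gamma(r))=b(y)$. For $a\ge0$, we have $\rho(y)\le a$ exactly when

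$$\inf_{r\in\Delta\cap[0,a]}|c(y,\gamma(r))-b(y)|=0 .$$

The infimum may be taken over a countable dense subset, so $\rho$ is Borel. Put $w=\gamma\circ\rho$. ∎

The second lemma is the sampling step. It involves no stochastic calculus.

**LEMMA 2.** *Let $X_k$ be continuous processes whose laws converge to $\mu$, and let $U_k$ be measurable $\Gamma$-valued processes on the same spaces. Let $\tau_k$ have density $e^{-t}$ and be independent of $(X_k,U_k)$. Put*

$$Z_k=c(\tau_k,X_k,U_k(\tau_k)).$$

*Then $(\tau_k,X_k,Z_k)\Rightarrow(\tau,X,Z)$ along a subsequence, where $(\tau,X)$ has law $e^{-t}dt\,\mu(df)$ and $Z\in c(\tau,X,\Gamma)$. Moreover, for some feedback $v$,*

$$E[Z\mid\tau,X^\tau]=c(\tau,X,v(\tau,X)). \tag{3.1}$$

The left side of (3.1) is the mean of the conditional law of $Z$. It exists because that law is carried by the compact set $c(\tau,X^\tau,\Gamma)$.

*Proof.* Regard $\hat c(t,f)=c(t,f,\cdot)$ as a point of the separable Banach space $C(\Gamma;R^N)$. The map $\hat c$ is Borel, since evaluations generate the Borel sets of this space. It is continuous in $f$, by (H 2) and the compactness of $\Gamma$. So for bounded continuous $F$, independence and dominated convergence give

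$$
\begin{aligned}
EF(\tau_k,X_k,\hat c(\tau_k,X_k))&=\int_0^\infty e^{-t}\,EF(t,X_k,\hat c(t,X_k))\,dt\\
&\longrightarrow\int_0^\infty e^{-t}\int F(t,f,\hat c(t,f))\,\mu(df)\,dt .
\end{aligned}
$$

Thus these triples converge in law to $(\tau,X,\hat c(\tau,X))$, with $(\tau,X)$ as stated. In particular they are tight. They remain tight when we adjoin $U_k(\tau_k)$, because $\Gamma$ is compact. By Prohorov's theorem, along a subsequence,

$$(\tau_k,X_k,\hat c(\tau_k,X_k),U_k(\tau_k))\Rightarrow(\tau,X,\hat c(\tau,X),V)$$

for some $\Gamma$-valued $V$. The evaluation map $C(\Gamma;R^N)\times\Gamma\to R^N$ is continuous, so the first assertion holds with $Z=c(\tau,X,V)$.

Put $Y=(\tau,X^\tau)$, so that $Z=c(Y,V)$ by (H 1). Let $q(y,du)$ be a regular conditional law of $V$ given $Y=y$. Then $E[Z\mid Y]=b(Y)$, where

$$b(y)=\int_\Gamma c(y,u)\,q(y,du).$$

The function $b$ is Borel, and $b(y)$ lies in $c(y,\Gamma)$ for every $y$, since this set is compact and convex. Take $w$ from Lemma 1. Then $v(t,f)=w(t,f^t)$ is a feedback, and $b(Y)=c(Y,w(Y))=c(\tau,X,v(\tau,X))$. ∎

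*Proof of the Theorem.* Let $\mu$ belong to the closure of $\mathscr P$. Choose responses $X_k$, with controls $U_k$, whose laws converge to $\mu$. Adjoin independent exponential times $\tau_k$, and take the subsequence, the limit $(\tau,X,Z)$ and the feedback $v$ of Lemma 2. The initial condition and the moment bound of Proposition 1 pass to $X$. We show that (2.1) is a martingale.

Fix $s<t$, a polynomial $\varphi$ of degree at most $2$, and a bounded continuous function $g$ on $C_n$. Put

$$\Psi(r,f,z)=g(f^s)\Big\{\varphi(f(t))-\varphi(f(s))-e^r1_{(s,t]}(r)\,D\varphi(f(r))\cdot z\Big\}.$$

Integrating out $\tau_k$ and applying Itô's formula, we get

$$
\begin{aligned}
&E\Psi(\tau_k,X_k,Z_k)\\
&\quad=E\,g(X_k^s)\Big\{\varphi(X_k(t))-\varphi(X_k(s))-\int_s^tD\varphi(X_k(r))\cdot c(r,X_k,U_k(r))\,dr\Big\}=0 .
\end{aligned}
$$

Here the stochastic integral in Itô's formula is a true martingale, by (H 3) and Proposition 1.

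The function $\Psi$ is continuous off the set $\{r=s\}\cup\{r=t\}$, which is null for the limit law. Since $\nabla\varphi$ is affine and $\nabla^2\varphi$ is constant, (H 3) bounds each term of $\Psi(r,f,z)$ by a constant times $1+\|f\|_t^2$ whenever $z\in c(r,f,\Gamma)$. Hence the variables $\Psi(\tau_k,X_k,Z_k)$ converge in law and are bounded in $L^2$. Therefore

$$E\Psi(\tau,X,Z)=0, \tag{3.2}$$

and each term in (3.2) is integrable.

The coefficient of $Z$ in (3.2) is $-g(X^s)e^\tau1_{(s,t]}(\tau)D\varphi(X(\tau))$. It vanishes unless $s<\tau$, so it is a function of $(\tau,X^\tau)$. By (3.1) we may replace $Z$ by $c(\tau,X,v(\tau,X))$. Integrating out $\tau$, which is independent of $X$, we obtain

$$E\,g(X^s)\Big\{\varphi(X(t))-\varphi(X(s))-\int_s^tD\varphi(X(r))\cdot c(r,X,v(r,X))\,dr\Big\}=0 .$$

As $s,t,g$ are arbitrary, (2.1) is a martingale in the filtration of $X$. Proposition 2 gives $\mu\in\mathscr Q$. We have shown that

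$$\overline{\mathscr P}\subset\mathscr Q\subset\mathscr P .$$

Since $\mathscr P$ is tight, this proves (i).

The map $\mu\mapsto\int\Phi\,d\mu$ is lower semi-continuous, because $\Phi$ is an increasing limit of bounded continuous functions. So it attains its minimum on the non-empty compact set $\mathscr P=\mathscr Q$. This is (ii).

Finally, let $\mu$ be the law of a given response. The martingale property of (2.1) depends only on the law of $X$, so it holds for that response itself. The last assertion of Proposition 2 gives (iii). ∎

**§ 4. Lipschitz coefficients.** We now specialize to the setting of [15]. Its conditions (A 1)–(A 3) imply (H 1) and

$$
\begin{gathered}
|\alpha(t,f,u)-\alpha(t,f',u)|^2+|\beta(t,f,u)-\beta(t,f',u)|^2\le K\|f-f'\|_t^2,\\
|\alpha(t,0,u)|^2+|\beta(t,0,u)|^2\le L(t),
\end{gathered}
\tag{4.1}
$$

with a constant $K$ and an increasing function $L$.

**COROLLARY.** *Assume* (H 1) *and* (4.1), *and let $\alpha,\beta$ be continuous in $u$. Suppose that either*

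(a) *$\beta$ does not depend on $u$, and each set $\alpha(t,f,\Gamma)$ is convex; or*

(b) *$\beta$ is symmetric and uniformly positive definite, and each set $\{(\alpha,\beta^2)(t,f,u):u\in\Gamma\}$ is convex.*

*Then $\mathscr P=\mathscr Q$, and every lower semi-continuous $\Phi:C_n\to[0,\infty]$ admits an optimal admissible system, whose control may be taken to be a feedback. In case* (b), *every response solves a feedback equation (1.2) on its own probability space, with a suitable Brownian motion.*

*Proof.* Condition (4.1) gives (H 3). Together with continuity in $u$, it gives (H 2). In case (a), $c(t,f,\Gamma)$ is the product of $\alpha(t,f,\Gamma)$ and a point. In case (b), $\beta\beta^*=\beta^2$ and $\beta$ is invertible. So (H 4) holds in both cases. By Itô's existence theorem [16, V.11], an equation with non-anticipative Borel coefficients satisfying (4.1) has a solution; hence a constant control has a response. Now apply the Theorem. ∎

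Case (a) contains Theorems 2 and 4 of [15]. It needs neither the continuity in $t$ assumed there nor the conditions (A 8) and (A 9). Case (b) contains Theorems 5 and 6, in which positive definite matrices are understood to be symmetric. Uniqueness in law for (1.2), which [15, § 4] obtains for uncontrolled $\beta$ under (A 8), is neither used nor asserted here.

## REFERENCES

[1] V. E. Beneš, Existence of optimal stochastic control laws, SIAM J. Control 9 (1971), 446–472.

[2] A. G. Bhatt and V. S. Borkar, Occupation measures for controlled Markov processes: characterization and optimality, Ann. Probab. 24 (1996), 1531–1562.

[3] V. S. Borkar, Controlled diffusion processes, Probab. Surveys 2 (2005), 213–244.

[4] G. Brunick and S. Shreve, Mimicking an Itô process by a solution of a stochastic differential equation, Ann. Appl. Probab. 23 (2013), 1584–1628.

[5] D. Criens and L. Niemann, Nonlinear continuous semimartingales, arXiv:2204.07823.

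[6] N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqué, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987), 169–219.

[7] W. H. Fleming and M. Nisio, On the existence of optimal stochastic controls, J. Math. Mech. 15 (1966), 777–794.

[8] I. Guo and G. Loeper, Path dependent optimal transport and model calibration on exotic derivatives, arXiv:1812.03526.

[9] I. Gyöngy, Mimicking the one-dimensional marginal distributions of processes having an Itô differential, Probab. Theory Related Fields 71 (1986), 501–516.

[10] U. G. Haussmann and J.-P. Lepeltier, On the existence of optimal controls, SIAM J. Control Optim. 28 (1990), 851–902.

[11] J. Jacod and J. Mémin, Sur un type de convergence intermédiaire entre la convergence en loi et la convergence en probabilité, Séminaire de Probabilités XV, Lecture Notes in Math. 850, Springer, 1981, 529–546.

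[12] T. G. Kurtz and R. H. Stockbridge, Existence of Markov controls and characterization of optimal Markov controls, SIAM J. Control Optim. 36 (1998), 609–653.

[13] H. J. Kushner, Existence results for optimal stochastic controls, J. Optim. Theory Appl. 15 (1975), 347–359.

[14] E. J. McShane and R. B. Warfield, Jr., On Filippov's implicit functions lemma, Proc. Amer. Math. Soc. 18 (1967), 41–47.

[15] M. Nisio, On stochastic optimal control laws, Nagoya Math. J. 52 (1973), 1–30.

[16] L. C. G. Rogers and D. Williams, Diffusions, Markov Processes and Martingales, Vol. 2, Cambridge Univ. Press, 2000.

[17] D. W. Stroock and S. R. S. Varadhan, Multidimensional Diffusion Processes, Springer, 1979.
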